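\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PD}{\mathbb{S}^{n\times n}_{++}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}

\title{The Price of Continuity for Least Squares Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

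\begin{document}

\begin{abstract}
Sheriff and Chatterjee found the dictionaries of $K$ unit vectors in $\R^n$ that represent a random vector with the least mean squared coefficients. The optimal cost is a continuous function of the second moment matrix. We show that the optimal dictionary cannot be made so, and we determine exactly what continuity costs. The best worst-case factor by which a continuous rule exceeds the optimal cost is $K/(K-n+1)$. More generally, we find the best factor in closed form for rules with $s$ continuous branches, for all $n$, $K$ and $s$. Exact optimality takes precisely $n$ branches, however large the dictionary. The lower bounds come from two Borsuk--Ulam obstructions. They are matched by rescaling $s$ generic frames, and the proof of this rests on a zero-sum theorem on the circle.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{dictionary} is a list of unit vectors $d_1,\dots,d_K$ spanning $\R^n$. A random vector $V$ is represented by writing $V=\sum_i\alpha_id_i$, at a cost equal to the mean of $\sum_i\alpha_i^2$. Sheriff and Chatterjee \cite{SC16} proved that the least possible cost is $(\tr\Sigma^{1/2})^2/K$, where $\Sigma=\mathsf{E}[VV^\top]$, and gave an algorithm that turns $\Sigma$ into an optimal dictionary. Their algorithm makes discrete choices, so its output can jump under an arbitrarily small change of $\Sigma$. This article determines how far any other algorithm can improve on it in this respect.

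A planar example shows the difficulty. Let $n=K=2$, $u_\theta=(\cos\theta,\sin\theta)^\top$ and $\Sigma_\theta=u_\theta u_\theta^\top+\epsilon I_2$, with $\epsilon>0$ small. The optimal cost is close to $1/2$, and it is achieved by two vectors close to $\pm u_\theta$ that share the load. Now let $\theta$ run from $0$ to $\pi$. The matrix $\Sigma_\theta$ returns to its initial value, while $u_\theta$ is reversed. If $d_1$ is a continuous function of $\Sigma$, then $\ip{d_1}{u_\theta}$ must vanish at some angle. There $d_2$ carries the load alone, and the cost is at least $1$. A fixed orthonormal basis would have done essentially as well.

The question arises whenever $\Sigma$ is estimated from samples or depends on an operating point. Two parties holding nearly equal estimates of $\Sigma$ can exchange coefficients only if they compute nearly equal dictionaries. In the control interpretation of \cite{SC16} the coefficients are inputs, and a jump of the dictionary is an abrupt reconfiguration of the system. One may accept a few modes of operation, with continuous dependence within each, and ask how much each additional mode gains.

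The robustness statements in \cite[Remark 2.6]{SC16} and \cite[Proposition 2.7]{SC17} concern the cost rather than the dictionary. Continuity of the underlying Schur--Horn construction has been studied locally and along curves. Chen and Li \cite{CL24} prove a local H\"older estimate, and Tam \cite{Tam26} lifts semialgebraic paths of diagonals to paths of unitary matrices. Poore \cite{Poo09} examines the discontinuities of unitary reductions to constant diagonal, and gives a reduction that is continuous on an open dense set. The closest work in method is that of Ballas, Karabatman, Needham and Shonkwiler \cite{BKNS26}, who use characteristic classes and Kempf--Ness theory to study the existence of equal norm Parseval frame fields on rank-$d$ bundles over $d$-manifolds. Counting the branches of an algorithm is an idea of Smale \cite{Sma87}, and our notion of branch follows Ziegler \cite{Zie12}, who applied it to problems such as diagonalization. We know of no earlier bound on the loss of optimality that continuity forces on a dictionary. Our results are as follows.
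\begin{itemize}[label=$\circ$,leftmargin=*]
\item With $s$ continuous branches, the best worst-case approximation factor is exactly
\[
\max\left\{\frac{K}{K-\lfloor (n-1)/s\rfloor},\ 1+\frac{\bigl(K/s-(K-n+1)\bigr)_+^2}{(K-n+1)(n-1)}\right\}.
\]
\item Exactly optimal dictionaries can be produced with $n$ branches, and not with fewer.
\item There is a largest open rotation-invariant set of matrices $\Sigma$ on which a single branch can be exactly optimal, and we identify it.
\end{itemize}

Section \ref{s:problem} states the problem and the results. Section \ref{s:zero} proves the zero-sum theorem behind the upper bound. Section \ref{s:proofs} contains the remaining proofs and the algorithm, and Section \ref{s:end} concludes.

\subsection*{Notations}
Throughout, $K\ge n\ge2$ and $s\ge1$ are integers, and
\[
r\Let K-n+1,\qquad \nu\Let n/s,\qquad q\Let\lfloor(n-1)/s\rfloor,\qquad\text{so that}\quad q<\nu\le q+1 .
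\]
We write $x_+=\max\{x,0\}$, and $\norm{\cdot}$ for the Euclidean and operator norms. The set of real symmetric positive definite matrices is $\PD$. The compact set of positive semidefinite $n\times n$ matrices of trace $1$ is $\Delta$, and $\Delta^\circ\Let\Delta\cap\PD$. The columns of matrices $D,P,X$ are $d_i,p_i,x_i$, and $X_S$ consists of the columns indexed by $S$. The symbol $|\cdot|$ denotes cardinality for sets of integers or residues, and Lebesgue measure for subsets of a line or a circle.

\section{The continuous dictionary problem and its solution}\label{s:problem}

Let $\mathcal D_K$ be the set of $n\times K$ matrices of rank $n$ with unit columns. We recall the following from \cite[Theorem 2.1 and its proof]{SC16}. For $\Sigma\in\PD$, the least cost of representation in $D\in\mathcal D_K$ is $\tr(\Sigma(DD^\top)^{-1})$. Its minimum over $\mathcal D_K$ is $(\tr\Sigma^{1/2})^2/K$, attained exactly when
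\[
DD^\top=KA,\qquad\text{where } A=A(\Sigma)\Let\Sigma^{1/2}/\tr\Sigma^{1/2}\in\Delta^\circ .
\]
Thus the cost of $D$ exceeds the optimum by the factor
\[
\Rat(D,A)\Let K\tr\bigl(A^2(DD^\top)^{-1}\bigr).
\]
We use this notation for every $n\times K$ matrix $D$ of rank $n$.

A \emph{rule} is a map $D:\PD\to\mathcal D_K$. A map \emph{has $s$ branches} if its domain is a union of $s$ sets, to each of which its restriction is continuous. Nothing is assumed about these sets. In particular, a rule computed by a decision tree with $s$ leaves and continuous operations has $s$ branches. The quantity to be determined is
\begin{equation}\label{e:problem}
\rho_s(n,K)\Let\inf_{D\text{ with $s$ branches}}\ \sup_{\Sigma\in\PD}\Rat\bigl(D(\Sigma),A(\Sigma)\bigr).
\end{equation}
The continuous map $\Sigma\mapsto A(\Sigma)$ has the continuous right inverse $A\mapsto A^2$. Hence in \eqref{e:problem} we may equally regard rules as maps on $\Delta^\circ$.

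We first insist on exact optimality, and then allow any number of branches.

\subsection{Step I: exactly optimal rules}

\begin{theorem}\label{t:exact}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Some rule with $n$ branches is optimal for every $\Sigma$. No rule with fewer branches is.
\item On the set $\mathcal U\Let\{\Sigma\in\PD\mid KA(\Sigma)\succ I_n\}$ an optimal dictionary can be chosen as a smooth function of $\Sigma$. Every open subset of $\PD$ that is invariant under orthogonal conjugation and admits a continuous optimal choice is contained in $\mathcal U$.
\end{enumerate}
\end{theorem}

\subsection{Step II: rules with $s$ branches}
The following is the main result.

\begin{theorem}\label{t:main}
For all $K\ge n\ge2$ and $s\ge1$, the value $\rho_s(n,K)$ equals
\begin{equation}\label{e:rho}
\rho\Let\max\left\{\frac{K}{K-q},\ 1+\frac{(K/s-r)_+^2}{r(n-1)}\right\}.
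\end{equation}
Moreover, for every $\epsilon>0$ the factor $\rho+\epsilon$ is achieved by taking the best of $s$ rules, each of which is continuous on all of $\PD$. Such rules are given by Algorithm \ref{a:main}.
\end{theorem}

\subsection{Discussion and a numerical example}

\begin{remark}
For $s=1$ both terms in \eqref{e:rho} equal $K/(K-n+1)$. For $K=n$ this is $n$, the factor achieved by the constant rule $D=I_n$. In the worst case, then, no continuous choice of a basis is better than ignoring the data. The number $K/(K-n+1)$ also appears as a rounding guarantee for A-optimal designs drawn from a prescribed finite set \cite{NST19}. There the loss comes from integrality. Here every unit vector is available, and the loss is topological.
\end{remark}

\begin{remark}
The two terms in \eqref{e:rho} have different causes. The first comes from data concentrated near a line to which $q$ dictionary vectors are orthogonal. The second comes from data concentrated near a subspace of dimension at most $s$, one direction of which is orthogonal to $n-1$ dictionary vectors. For $s\ge2$ the second term equals $1$ as soon as $K\ge(n-1)s/(s-1)$. Theorem \ref{t:main} says that no other obstruction is ever stronger than both of these.
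\end{remark}

\begin{remark}
Our dictionaries are ordered and their vectors are signed, as they must be for a coefficient vector to have a meaning. Our rules depend on $\Sigma$ alone. The lower bounds do not apply to a tracking algorithm whose output also depends on the history of its inputs.
\end{remark}

\begin{example}
For $n=100$, the values of $\rho_s(n,K)$ are approximately as follows.
\[
\begin{array}{c|cccccc}
 & s=1&s=2&s=5&s=10&s=99&s=100\\\hline
K=100&100&25.25&4.646&1.818&1.010&1\\
K=110&10&2.778&1.209&1.089&1.009&1\\
K=200&1.980&1.325&1.105&1.047&1.005&1
\end{array}
\]
In the middle row the second term of \eqref{e:rho} is the larger for $s=2$, and the first is the larger for $s=5$.
\end{example}

\subsection{Bases and constant diagonals}
For $K=n$ the second term of \eqref{e:rho} is $1+(n/s-1)_+^2/(n-1)$. A factor bounded independently of $n$ therefore takes on the order of $\sqrt n$ branches.

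This case also concerns the main tool of \cite{SC16}, namely that every real square matrix has constant diagonal in some orthonormal basis \cite[Theorem 3.1]{SC16}. We obtain the exact error with which this can be done in $s$ branches.

\begin{proposition}
With the infimum taken over all maps $P:\Delta\to O(n)$ with $s$ branches,
\[
\inf_P\ \sup_{A\in\Delta}\ \sum_{i=1}^n\Bigl(p_i(A)^\top A\,p_i(A)-\frac1n\Bigr)^2=\frac{\rho_s(n,n)-1}{n}.
\]
\end{proposition}

\begin{proof}
The sum equals $\sum_i(p_i^\top Ap_i)^2-1/n$. Lemma \ref{l:parseval} below turns $P$ into a rule with $s$ branches, which gives the lower bound. The upper bound follows from Proposition \ref{p:upper} below and Theorem \ref{t:main}.
\end{proof}

\section{A zero-sum theorem for monotone profiles}\label{s:zero}

A \emph{profile} is a nondecreasing function $Y:\{0,\dots,n\}\to[0,n]$ with $Y(0)=0$ and $Y(n)=n$. A \emph{path} is a continuous, nondecreasing, piecewise affine function $\phi$ on $[0,K]$ with $\phi(0)=0$ and $\phi(K)=n$. It \emph{lies under} $Y$ if $\phi(k)\le Y(k)$ for $k=0,\dots,n$. Its \emph{energy} is
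\[
\En(\phi)\Let\frac K{n^2}\int_0^K\phi'(x)^2\,dx .
\]
A profile is \emph{good} if some path of energy at most $\rho$ lies under it, and \emph{bad} otherwise. In Section \ref{s:proofs} each branch will have a profile, and the energy will bound its approximation factor.

\begin{theorem}\label{t:zero}
Let $Y_1,\dots,Y_s$ be profiles such that, for all $m\in\Z$ and $k_1,\dots,k_s\in\{0,\dots,n\}$,
\begin{equation}\label{e:P}
\sum_jk_j\ge mn\quad\Longrightarrow\quad\sum_jY_j(k_j)\ge mn .
\end{equation}
Then at least one of them is good.
\end{theorem}

The idea is that each bad profile uses up length $\nu=n/s$ on a circle of length $n$, and there is not enough room for $s$ of them.

For a profile $Y$ let $N\Let\{k\mid Y(k)<k\}\subset\{1,\dots,n-1\}$. Split $N$ into maximal runs of consecutive integers. The \emph{span} of a run $\{l,\dots,k\}$ is the real interval $[Y(l),k]$. Since $l-1\le Y(l-1)\le Y(l)<l$, the length of a span is positive and at most the size of its run. For the same reason, distinct spans are at distance at least $1$, even modulo $n$. Let $\Lambda\le|N|$ be the total length of the spans.

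For $0\le x<n-1$ and $0\le g\le n$, consider the paths that vanish on $[0,x]$, are affine on $[x,n-1]$ and on $[n-1,K]$, and satisfy $\phi(n-1)\le n-g$. Let $\phi_{x,g}$ be the one of least energy. Its energy is
\begin{equation}\label{e:F}
\begin{aligned}
F(x,g)&=\min_{g\le g'\le n}\frac K{n^2}\left(\frac{(n-g')^2}{n-1-x}+\frac{g'^2}{r}\right)\\
&=\frac K{K-x}\left(1+\frac{\bigl((K-x)g/n-r\bigr)_+^2}{r(n-1-x)}\right),
\end{aligned}
\end{equation}
the minimum being attained at $g'=\max\{g,nr/(K-x)\}$. By the first expression, $F$ is jointly convex and is nondecreasing in $g$. By the second, $F(x,1)=K/(K-x)$ because $K\le nr$, and $F(0,\nu)$ is the second term of \eqref{e:rho}.

\begin{lemma}\label{l:total}
Under every profile lies a path of energy at most
\[
e\Let\max\{K/(K-\Lambda),\,F(0,\Lambda+1)\}.
\]
\end{lemma}

\begin{proof}
If $N$ is empty, take the linear path, which has energy $1$. Otherwise let the spans be $[a_i,k_i]$ for $i=1,\dots,c$. They form a point of the polytope
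\[
0\le a_1\le k_1\le\dots\le a_c\le k_c\le n-1,\qquad\sum_i(k_i-a_i)=\Lambda .
\]
Put $k_0=v_0=0$, $k_{c+1}=K$ and $v_{c+1}=n$. We claim that at every point of the polytope there are heights $v_i$ with
\begin{equation}\label{e:heights}
0\le v_1\le\dots\le v_c,\qquad v_i\le a_i,\qquad\frac K{n^2}\sum_{i=0}^c\frac{(v_{i+1}-v_i)^2}{k_{i+1}-k_i}\le e .
\end{equation}
Here $0/0=0$, and $y^2/0=\infty$ for $y\ne0$. These conditions are jointly convex in $(a,k,v)$, so it suffices to treat the vertices.

In terms of the $c$ lengths and the $c+1$ spacings, the polytope is a product of two simplices. At a vertex, therefore, one interval is $[0,\Lambda]$ or $[n-1-\Lambda,n-1]$, and the others are points. In the first case let $\psi$ be the path that vanishes on $[0,\Lambda]$ and is affine on $[\Lambda,K]$. In the second case let $\psi=\phi_{0,\Lambda+1}$. In both cases $\psi(x)\le x$ and $\En(\psi)\le e$. The heights $v_i=\psi(k_i)$ then satisfy \eqref{e:heights}, by the Cauchy--Schwarz inequality. This proves the claim.

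For the actual spans, let $\phi$ be the polygonal path through the points $(k_i,v_i)$. Then $\phi(x)\le x$, so $\phi(k)\le Y(k)$ for $k\notin N$. For $k$ in the $i$th run, $\phi(k)\le v_i\le a_i\le Y(k)$.
\end{proof}

Call a span $[a,k]$ \emph{long} if $a\ge1$ and $k-a\ge\nu/2$.

\begin{lemma}\label{l:long}
A bad profile with $|N|\le q$ satisfies $\Lambda>\nu-1$ and has a long span.
\end{lemma}

\begin{proof}
Lemma \ref{l:total} shows that $N\neq\emptyset$ and $\nu-1<\Lambda\le q$. Hence $q\ge1$ and $s\ge2$, so $q<n-1$. We have $2K/n-r=1-(r-1)(1-2/n)\le1$ and $r(n-1)\ge K-1$, whence $F(0,2)\le K/(K-1)$. By Lemma \ref{l:total} again, this excludes $q=1$.

So $q\ge2$. Put $H=1$ if $q=2$, and $H=\nu/2$ if $q\ge3$. In both cases $1\le q-H\le H$. We first show that
\begin{equation}\label{e:H}
F(H,H+1)\le\rho .
\end{equation}
Let $z=H+1-r$. Then $K-H=n-z$ and $(K-H)(H+1)/n-r=z(n-1-H)/n$. If $z\le0$, then $F(H,H+1)=K/(K-H)\le\rho$. If $0<z\le\sqrt r$, then $K-q<n$, and
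\[
F(H,H+1)\le\frac K{K-H}\Bigl(1+\frac1n\Bigr)\le\frac K{K-H}\Bigl(1+\frac{q-H}{K-q}\Bigr)=\frac K{K-q}.
\]
Finally let $z>\sqrt r$. Then $H\ge z>1$, so $q\ge3$ and $H=\nu/2>3/2$. The number $H-r=z-1$ exceeds $1/2$ if $r=1$, and exceeds $\sqrt2-1$ if $r\ge2$. Thus $H-r>2/5$, and
\[
(2H-r)^2-r(r-1)-(H+1)z=(3H-2)(H-r)-1>0 .
\]
The first expression in \eqref{e:F}, with $g'=H+1$, now gives
\[
F(H,H+1)-1=\frac{r-1}n+\frac{K(H+1)z}{n^2r}\le\frac{K(\nu-r)^2}{n^2r}\le\frac{(K\nu/n-r)^2}{r(n-1)},
\]
where the last step uses $K\nu/n-r\ge(K/n)(\nu-r)>0$. This proves \eqref{e:H}.

Suppose that there is no long span. Let $x$ be the size of the run containing $1$, with $x=0$ if $1\notin N$. The span of every other run has left endpoint at least $1$, and hence has length at most $H$. (For $q=2$, a span of length more than $1$ would be the only span, and its length would be $\Lambda>\nu-1>\nu/2$.) Consequently
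\[
Y(k)\ge k-h\quad\text{for }k>x,\qquad\text{where }h\Let\min\{H,q-x\}.
\]
Put $x'=\max\{x,H\}\ge h$. The path $\phi_{x',h+1}$ vanishes on $[0,x']$ and is at most $k-h$ at each $k\in[x',n-1]$, so it lies under $Y$. If $x\le H$, its energy is at most $F(H,H+1)$. If $x>H$, convexity bounds its energy by
\[
F(x,q-x+1)\le\max\{F(q,1),F(H,q-H+1)\}\le\max\{F(q,1),F(H,H+1)\}.
\]
In both cases $Y$ is good by \eqref{e:H}, a contradiction.
\end{proof}

We shall use the Kemperman--Scherk theorem \cite{Sch55,Kem56}: \emph{if $B,C$ are finite subsets of an abelian group, both containing $0$, and $b+c=0$ with $b\in B$, $c\in C$ forces $b=c=0$, then $|B+C|\ge|B|+|C|-1$.}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Suppose that all the profiles are bad. Number them so that $|N_j|\ge q+1$ for $j\le s_0$ and $|N_j|\le q$ for $j>s_0$.

\emph{The first $s_0$ profiles.} Let $k_j\in N_j\cup\{0\}$, not all zero. Then $\sum_jY_j(k_j)<\sum_jk_j$, so by \eqref{e:P} the sum $\sum_jk_j$ is not divisible by $n$. Repeated use of the Kemperman--Scherk theorem in $\Z/n\Z$ gives
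\begin{equation}\label{e:KS}
\Bigl|\sum_{j\le s_0}(N_j\cup\{0\})\Bigr|\ge1+s_0(q+1)\ge1+s_0\nu .
\end{equation}
In particular $s_0<s$.

\emph{Passage to the circle.} Let $\T=\R/n\Z$. For $0\le j\le s$ let $\Omega_j\subset\T$ be the union of the images of the open intervals
\[
\Bigl(\sum_{i\le j}Y_i(k_i),\ 1+\sum_{i\le j}k_i\Bigr),\qquad k_i\in N_i\cup\{0\}.
\]
Every component of $\Omega_j$ has length at least $1$, and $(0,1)\subset\Omega_j$. By \eqref{e:P}, $0\notin\Omega_j$. By \eqref{e:KS}, $|\Omega_{s_0}|\ge1+s_0\nu$. As $k_j$ moves through a run, with the other $k_i$ fixed, consecutive intervals overlap. Hence for every span $J$ of $Y_j$,
\begin{equation}\label{e:grow}
\Omega_j\supset\Omega_{j-1}\cup(\Omega_{j-1}+J),\qquad\text{and so}\qquad(-J)\cap\Omega_{j-1}=\emptyset .
\end{equation}
We claim that
\begin{equation}\label{e:claim}
|\Omega_j|\ge|\Omega_{j-1}|+\nu\qquad\text{for }s_0<j<s .
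\end{equation}
Granting this, $|\Omega_{s-1}|\ge1+(s-1)\nu$. The negatives of the spans of $Y_s$ avoid $\Omega_{s-1}$, and their total length exceeds $\nu-1$ by Lemma \ref{l:long}. Then $|\T|>s\nu=n$, which is the desired contradiction.

\emph{Proof of \eqref{e:claim}.} Write $\Omega=\Omega_{j-1}$ and suppose that $|\Omega_j|<|\Omega|+\nu$. The components of $\T\setminus\Omega$ will be called \emph{gaps}; each is a closed arc or a point. Let $J_1=[a_1,k_1]$ be a long span of $Y_j$, of length $L$, and let $G$ be the gap containing $-J_1$. Up to translation, adding $J_1$ to $\Omega$ shortens every gap by $L$ and removes the gaps shorter than $L$. So \eqref{e:grow} gives
\[
\sum_{G'\ne G}\min\{|G'|,L\}<\nu-L\le\nu/2\le L .
\]
The gaps other than $G$ thus have total length $\gamma<\nu/2$, and all of them are removed. It follows that $\Omega+J_1=(\T\setminus G)+J_1$ is an open arc of length $|\Omega|+\gamma+L$. Its complement is a closed arc or point $E$ containing $0$.

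Call a span $J\ne J_1$ of $Y_j$ \emph{attached} if $-J\subset G$. Let $\ell$ be the total length of the attached spans. The negatives of the remaining spans $J\neq J_1$ lie in the other gaps, so $\gamma+L+\ell\ge\Lambda_j>\nu-1$. We therefore reach a contradiction once we show that
\begin{equation}\label{e:extra}
|\Omega_j\cap E|\ge\ell+1 .
\end{equation}

Suppose first that attached spans exist. Lift $\T\setminus G$ to a real interval $(u,v)$. The intervals $(u,u+1)$ and $(v-1,v)$ project into $\Omega$. Translate $J_1$ and the attached spans by multiples of $n$ so that their negatives lie in $[v,u+n]$. Each such translate $J$ satisfies $(u,v)+J\subset(-n,0)$. For an attached $J$ to the right of $J_1$ take the interval $(v-1,v)+J$, and for one to the left take $(u,u+1)+J$. These intervals have lengths $|J|+1$ and project into $\Omega_j$. Spans are at distance at least $1$, so these intervals are disjoint from one another and from $(u,v)+J_1$. This proves \eqref{e:extra}.

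Suppose now that no span is attached. It suffices to show that $|\Omega\cap E|\ge1$. If $0\in G$, then $\T\setminus G=(0,v)$ for some $v$, and $\Omega+J_1=(a_1,v+k_1)$. This arc avoids $0$, so $v+k_1\le n$. As $a_1\ge1$, we get $(0,1)\subset\Omega\cap E$. If $0\notin G$, take a long span $J'$ of $Y_{j+1}$. By \eqref{e:grow}, $-J'$ avoids $\Omega_j$. Hence it lies in $E$, and also in a gap of length at least $\nu/2$, which must be $G$. The arc $E$ thus meets two different gaps, namely $G$ and the gap containing $0$. It must contain a component of $\Omega$, and that component has length at least $1$.
\end{proof}

\section{Proofs of Theorem \ref{t:main} and Theorem \ref{t:exact}}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}: the lower bound}
We first replace the branches by globally defined maps. The passage from arbitrary sets to open sets is a device known from Lusternik--Schnirelmann theory; see \cite{Sri14}.

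\begin{lemma}\label{l:extend}
Let $\rho'>\rho_s(n,K)$. There are continuous maps $D^1,\dots,D^s:\Delta^\circ\to\R^{n\times K}$, with columns of norm at most $1$, such that for every $A$ some $D^j(A)$ has rank $n$ and satisfies $\Rat(D^j(A),A)<\rho'$.
\end{lemma}

\begin{proof}
The set $\mathcal W$ of pairs $(A,D)\in\Delta^\circ\times\R^{n\times K}$ with $\rank D=n$ and $\Rat(D,A)<\rho'$ is open. It contains the graph of a rule $D$ with branches $\mathcal B_1,\dots,\mathcal B_s$.

Fix $j$. For $B\in\mathcal B_j$ choose $\epsilon_B>0$ such that the product of the open $\epsilon_B$-balls about $B$ and $D(B)$ lies in $\mathcal W$. Choose $0<\eta_B\le\epsilon_B$ such that $\norm{D(B')-D(B)}<\epsilon_B$ whenever $B'\in\mathcal B_j$ and $\norm{B'-B}<2\eta_B$. Let $\mathcal V_j$ be the union of the open $\eta_B$-balls in $\Delta^\circ$ about the points $B\in\mathcal B_j$. Let $(\psi_B)$ be a locally finite partition of unity on $\mathcal V_j$ subordinate to these balls, and put $\widetilde D^j(A)=\sum_B\psi_B(A)D(B)$. The columns of this matrix have norm at most $1$.

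Given $A\in\mathcal V_j$, take the $B$ with the largest $\eta_B$ among those with $\psi_B(A)>0$. All the others are within $2\eta_B$ of it. Hence $\norm{\widetilde D^j(A)-D(B)}<\epsilon_B$, and $(A,\widetilde D^j(A))\in\mathcal W$.

Finally, let $(\chi_j)$ be a partition of unity on $\Delta^\circ$ subordinate to $(\mathcal V_j)$. Put $D^j=\min\{1,s\chi_j\}\widetilde D^j$, extended by zero. At every point some $\chi_j$ is at least $1/s$, and there $D^j=\widetilde D^j$.
\end{proof}

Let $D$ have rank $n$ and columns of norm at most $1$, and put $M=DD^\top$. For an orthogonal projection $\Pi$, the Cauchy--Schwarz inequality for $M^{1/2}\Pi$ and $M^{-1/2}A\Pi$ reads
\[
(\tr\Pi A)^2\le\tr(\Pi M)\,\tr(\Pi AM^{-1}A).
\]
Let $u$ be a unit vector, $a=u^\top Au$ and $m=u^\top Mu$. Taking $\Pi=uu^\top$ and $\Pi=I_n-uu^\top$, and using $\tr M\le K$, we get
\[
\Rat(D,A)\ge K\Bigl(\frac{a^2}m+\frac{(1-a)^2}{K-m}\Bigr)=1+\frac{(Ka-m)^2}{m(K-m)} .
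\]
The right side decreases in $m$ on $(0,Ka]$. If $u$ is orthogonal to $k$ columns of $D$, where $1\le k\le n-1$, then $m\le K-k$. Therefore
\begin{equation}\label{e:loss}
\Rat(D,A)\ge1+\frac{\bigl(Ka-(K-k)\bigr)_+^2}{k(K-k)} .
\end{equation}
Now fix $\rho'>\rho_s(n,K)$, maps $D^j$ as in Lemma \ref{l:extend}, and $0<\delta<1$.

\emph{The first obstruction.} We may assume that $q\ge1$. For $u\in S^{n-1}$ let $A_u=(1-\delta)uu^\top+\delta I_n/n$. The $sq\le n-1$ functions $\ip{d_i^j(A_u)}{u}$, with $i\le q$ and $j\le s$, are continuous and odd. By the Borsuk--Ulam theorem they have a common zero. Apply \eqref{e:loss} there, with $k=q$ and $a\ge1-\delta$, to the index $j$ supplied by Lemma \ref{l:extend}. Letting $\delta\to0$ gives $\rho'\ge1+q/(K-q)=K/(K-q)$.

\emph{The second obstruction.} For $\mathbf u=(u_1,\dots,u_s)\in(S^{n-1})^s$ let
\[
A_{\mathbf u}=\frac{1-\delta}s\sum_ju_ju_j^\top+\frac\delta nI_n .
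\]
For $i\le n-1$ and $j\le s$, the function $\ip{d_i^j(A_{\mathbf u})}{u_j}$ is odd in $u_j$ and even in the other variables. These functions have a common zero, by the Borsuk--Ulam theorem for products of spheres (see \cite{Ram96}). Indeed, they form a section of $\bigoplus_jL_j^{\oplus(n-1)}$ over $(\R P^{n-1})^s$, where $L_j$ is the tautological line bundle of the $j$th factor. The top Stiefel--Whitney class of this bundle is $\prod_j\xi_j^{n-1}$, which is nonzero in the cohomology ring $\mathbb F_2[\xi_1,\dots,\xi_s]/(\xi_1^n,\dots,\xi_s^n)$.

At a common zero take $j$ from Lemma \ref{l:extend}, and apply \eqref{e:loss} with $u=u_j$, $k=n-1$ and $a\ge(1-\delta)/s$. Letting $\delta\to0$ shows that $\rho'$ is at least the second term of \eqref{e:rho}. Hence $\rho_s(n,K)\ge\rho$.\qed

\subsection{Proof of Theorem \ref{t:main}: the upper bound}
Let $\mathcal P$ be the set of $n\times K$ matrices $P$ with $PP^\top=I_n$ and no zero column.

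\begin{lemma}\label{l:parseval}
Let $A\in\Delta^\circ$, $P\in\mathcal P$ and $b_i=p_i^\top Ap_i$. The vectors $d_i=A^{1/2}p_i/\sqrt{b_i}$ form a dictionary $D$, which depends continuously on $(A,P)$ and satisfies $\Rat(D,A)\le K\sum_ib_i^2$.
\end{lemma}

\begin{proof}
The $b_i$ are positive and the $d_i$ are unit vectors. The coefficients $\alpha_i=\sqrt{b_i}\,p_i^\top A^{-1/2}V$ satisfy $\sum_i\alpha_id_i=V$. If $\mathsf E[VV^\top]=A^2$, then $\mathsf E[\alpha_i^2]=b_i^2$, while the optimal cost is $1/K$.
\end{proof}

The upper bound thus reduces to the following statement.

\begin{proposition}\label{p:upper}
For every $\epsilon>0$ there are continuous maps $P^1,\dots,P^s:\Delta\to\mathcal P$ such that
\[
\min_j\ K\sum_{i=1}^K\bigl(p_i^j(A)^\top A\,p_i^j(A)\bigr)^2<\rho+\epsilon\qquad\text{for all }A\in\Delta .
\]
\end{proposition}

Each $P^j$ is obtained by rescaling a fixed frame. The use of log-determinant potentials to rescale frames goes back to Barthe \cite{Bar98}; see also Forster \cite{For02}.

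For $A\in\Delta$ let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues, and put $\lambda_{n+1}=0$ and $\delta_l=\lambda_l-\lambda_{l+1}$. Let $U_l$ consist of the first $l$ vectors of a corresponding orthonormal eigenbasis. Then
\[
A=\sum_{l=1}^n\delta_lU_lU_l^\top,\qquad\sum_{l=1}^nl\delta_l=1 .
\]
Let $X$ be an $n\times K$ matrix of \emph{full spark}, meaning that any $n$ of its columns are independent. Define a profile by
\[
Y_{X,A}(k)\Let n\min_{|S|=k}\sum_l\delta_l\rank(U_l^\top X_S),\qquad k=0,\dots,n .
\]

\begin{lemma}\label{l:generic}
For almost every $(X^1,\dots,X^s)\in(\R^{n\times K})^s$, each $X^j$ has full spark, and for every $A\in\Delta$ the profiles $Y_{X^j,A}$ satisfy \eqref{e:P}.
\end{lemma}

\begin{proof}
Fix $m\ge1$ and index sets $S_j$ with $|S_j|\le n$ and $\sum_j|S_j|\ge mn$. Put $v_j=(1,j,\dots,j^{m-1})^\top$. Consider the condition that the vectors $v_j\otimes x_i^j$, with $j\le s$ and $i\in S_j$, span $\R^m\otimes\R^n$.

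This condition can be met. List these columns $x_i^j$ in order of $j$, and set them equal to the standard basis vectors $e_1,\dots,e_n,e_1,\dots$ cyclically. Each basis vector then occurs for at least $m$ distinct values of $j$, and any $m$ of the $v_j$ are independent. So the condition fails only on a proper algebraic subset. There are finitely many such conditions, and almost every tuple satisfies them all and has full spark.

For such a tuple, applying the surjection $I_m\otimes U_l^\top$ gives $\sum_j\rank(U_l^\top X^j_{S_j})\ge ml$. Multiply by $n\delta_l$ and sum over $l$ to obtain \eqref{e:P}. The case $m\le0$ is trivial.
\end{proof}

Fix $X$ of full spark. For $w\in\R^K$ put $Z=X\diag(e^{w_1/2},\dots,e^{w_K/2})$ and
\begin{equation}\label{e:Phi}
\begin{aligned}
\Phi_{X,A}(w)&\Let\sum_l\delta_l\log\det(U_l^\top ZZ^\top U_l)\\
&=\sum_l\delta_l\log\sum_{|S|=l}\det(U_l^\top X_S)^2\,e^{\sum_{i\in S}w_i},
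\end{aligned}
\end{equation}
the second form being the Cauchy--Binet formula. This is a smooth convex function of $w$. It is jointly continuous in $(A,w)$. Indeed, $U_lU_l^\top$ is continuous wherever $\delta_l>0$, and for bounded $w$ the logarithms are bounded uniformly in $U_l$. Let $\Pi_l$ be the orthogonal projection of $\R^K$ onto $\image(Z^\top U_l)$. Differentiation gives
\begin{equation}\label{e:grad}
\partial_i\Phi_{X,A}(w)=\sum_l\delta_l(\Pi_l)_{ii},
\end{equation}
so the gradient is a probability vector.

For $\tau>0$ let $w_\tau(A)$ be the unique minimizer of $\Phi_{X,A}(w)+\tau\norm w^2/2$, and put
\[
b_\tau(A)\Let\nabla\Phi_{X,A}(w_\tau(A))=-\tau w_\tau(A).
\]
Then $w_\tau(A)\in[-1/\tau,0]^K$. Boundedness and uniqueness of the minimizer imply that $w_\tau$ and $b_\tau$ are continuous on $\Delta$.

\begin{lemma}\label{l:prox}
The norm $\norm{b_\tau(A)}$ does not increase as $\tau$ decreases. For every path $\phi$ under $Y_{X,A}$,
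\[
\lim_{\tau\downarrow0}K\norm{b_\tau(A)}^2\le\En(\phi).
\]
\end{lemma}

\begin{proof}
Let $\tau'<\tau$, $b=b_\tau(A)$ and $b'=b_{\tau'}(A)$. Monotonicity of the gradient gives $\ip{b-b'}{b/\tau-b'/\tau'}\le0$. By the Cauchy--Schwarz inequality,
\[
(\norm b-\norm{b'})(\norm b/\tau-\norm{b'}/\tau')\le0,
\]
which rules out $\norm{b'}>\norm b$.

Next we bound $\Phi=\Phi_{X,A}$ from below. Given $w$, relabel the indices so that $w_1\ge\dots\ge w_K$. Let $r_l(k)=\rank(U_l^\top X_{\{1,\dots,k\}})$. The indices at which $r_l$ increases form a set $S$ of size $l$ with $\det(U_l^\top X_S)\ne0$, and
\[
\sum_{i\in S}w_i=lw_K+\sum_{k<K}(w_k-w_{k+1})r_l(k).
\]
Moreover $\sum_l\delta_lr_l(k)\ge\phi(k)/n$ for all $k$, the left side being $1$ when $k\ge n$. For each $l$ keep only the term of this $S$ in \eqref{e:Phi}. With a constant $C$ depending only on $X$ and $A$, we obtain
\begin{align*}
\Phi(w)+C&\ge w_K+\sum_{k<K}(w_k-w_{k+1})\frac{\phi(k)}n\\
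&=\sum_{k=1}^Kw_k\frac{\phi(k)-\phi(k-1)}n\ \ge\ -\beta\norm w,\qquad\beta\Let\sqrt{\En(\phi)/K}.
\end{align*}
Convexity gives $\Phi(0)\ge\Phi(w_\tau)+\tau\norm{w_\tau}^2$. Multiplying by $\tau$, we find that $\norm b^2\le\beta\norm b+\tau(\Phi(0)+C)$. Let $\tau\downarrow0$.
\end{proof}

It remains to realize the gradient, approximately, as the diagonal of $P^\top AP$. Eigenvectors cannot be chosen continuously, so we use a formula that avoids them.

\begin{lemma}\label{l:polar}
For $t>0$ let $W=(e^{tA}ZZ^\top e^{tA})^{1/2}$ and $P=W^{-1}e^{tA}Z$. Then $P\in\mathcal P$ depends continuously on $(A,w)$, and
\[
\bigl|p_i^\top Ap_i-\partial_i\Phi_{X,A}(w)\bigr|\le n\kappa/t\qquad\text{for all }i,
\]
where $\kappa$ is the ratio of the largest to the $n$th singular value of $Z$.
\end{lemma}

\begin{proof}
Only the estimate needs proof. Put $T=e^{-tA}W$. Then $Z=TP$ and $\norm T=\norm Z$, and the symmetry of $W$ gives $T=e^{-tA}T^\top e^{tA}$. Let $V_l$ consist of the eigenvectors not in $U_l$. The last identity implies that $\norm{U_l^\top TV_l}\le\norm Ze^{-t\delta_l}$.

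Let $\Pi_l'=P^\top U_lU_l^\top P$, an orthogonal projection of rank $l$. For $x\in\image(U_l)$,
\[
\norm{(I_K-\Pi_l')Z^\top x}=\norm{V_l^\top T^\top x}\le\norm Ze^{-t\delta_l}\norm x\le\kappa e^{-t\delta_l}\norm{Z^\top x}.
\]
Since $\Pi_l$ and $\Pi_l'$ have the same rank, $\norm{\Pi_l-\Pi_l'}=\norm{(I_K-\Pi_l')\Pi_l}\le\kappa e^{-t\delta_l}$. Therefore
\[
\Bigl\lVert P^\top AP-\sum_l\delta_l\Pi_l\Bigr\rVert\le\kappa\sum_l\delta_le^{-t\delta_l}\le n\kappa/t ,
\]
and \eqref{e:grad} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Choose $X^1,\dots,X^s$ as in Lemma \ref{l:generic}, with associated maps $w^j_\tau$ and $b_\tau^j$. By Theorem \ref{t:zero}, for every $A$ one of the profiles $Y_{X^j,A}$ is good. By Lemma \ref{l:prox}, the open sets
\[
\bigl\{A\in\Delta\bigm|\min_jK\norm{b_\tau^j(A)}^2<\rho+\epsilon/2\bigr\}
\]
increase as $\tau\downarrow0$ and cover $\Delta$. By compactness one of them is all of $\Delta$. Fix that $\tau$.

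Let $P^j(A)$ be the matrix of Lemma \ref{l:polar} for $X=X^j$ and $w=w_\tau^j(A)$. Since $w\in[-1/\tau,0]^K$, the number $\kappa$ is bounded uniformly in $A$ and $j$. Any sufficiently large $t$ therefore gives the assertion.
\end{proof}

By Lemma \ref{l:parseval}, the $P^j$ yield $s$ continuous rules. Choosing the best of them at each $\Sigma$ is a rule with $s$ branches and factor at most $\rho+\epsilon$. This completes the proof of Theorem \ref{t:main}. Algorithm \ref{a:main} summarizes the construction.

\begin{algorithm}[h]
\caption{A rule with $s$ branches and factor at most $\rho+\epsilon$.}\label{a:main}
\KwData{Generic $X^1,\dots,X^s\in\R^{n\times K}$, a small $\tau$ and a large $t$, all independent of $\Sigma$.}
\KwIn{$\Sigma\in\PD$.}
\nl Put $A=\Sigma^{1/2}/\tr\Sigma^{1/2}$.

\nl \For{$j=1,\dots,s$}{
Find the minimizer $w$ of the strongly convex function $\Phi_{X^j,A}(w)+\tau\norm w^2/2$.

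Put $B=e^{tA}X^j\diag(e^{w_1/2},\dots,e^{w_K/2})$ and $P=(BB^\top)^{-1/2}B$.

Normalize the columns of $A^{1/2}P$ to obtain $D^j$.
}
\nl Output the first $D^j$ that minimizes $\Rat(D^j,A)$.
\end{algorithm}

\subsection{Proof of Theorem \ref{t:exact}}

\begin{proof}[Proof of \textup{(i)}]
If $s<n$ then $q\ge1$, and Theorem \ref{t:main} gives $\rho_s(n,K)>1$.

For the construction we use the rotations of Bendel and Mickey \cite{BM78}. Put $M=KA(\Sigma)$. Start with the columns $y_1,\dots,y_K$ of $M^{1/2}$ padded with zero columns, so that $\sum_iy_iy_i^\top=M$. While these are not all unit vectors, take the first $i$ with $\norm{y_i}>1$ and the first $j$ with $\norm{y_j}<1$. Both exist because $\tr M=K$. The equation
\[
(\norm{y_i}^2-1)+2\theta\ip{y_i}{y_j}+\theta^2(\norm{y_j}^2-1)=0
\]
has a unique positive root $\theta$, which is continuous in $(y_i,y_j)$. Replace $(y_i,y_j)$ by $(y_i+\theta y_j,\ y_j-\theta y_i)/\sqrt{1+\theta^2}$. This preserves $\sum_iy_iy_i^\top$ and increases the number of unit vectors, so the process ends with an optimal dictionary.

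Each step changes the two squared norms to $1$ and $\norm{y_i}^2+\norm{y_j}^2-1$. Let $m\in\R^n$ be the diagonal of $M$. By induction, every squared norm is an integer plus a sum $\sum_{i\in S}m_i$, with disjoint sets $S$ for different columns. All choices are therefore determined by the signs of the numbers $\sum_{i\in S}m_i-c$, where $S\subset\{1,\dots,n\}$ and $c\in\{0,\dots,K\}$.

These signs cut the affine space $\{\sum_im_i=K\}$ into finitely many relatively open polyhedral faces, of dimensions $0,\dots,n-1$. The rule is continuous on the preimage of each face. The relative boundary of a face consists of faces of lower dimension, so each face is closed in the union of the faces of its own dimension. Hence the rule is continuous on the preimage of each of these $n$ unions.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
For the first assertion we may assume that $K>n$, since otherwise $\mathcal U$ is empty. Let $X$ have unit columns and full spark, with $XX^\top=(K/n)I_n$. A real harmonic frame will do: let $x_i$ list the values at $\theta=\pi i/K$ of $\sqrt{2/n}\cos l\theta$ and $\sqrt{2/n}\sin l\theta$ for the positive $l$ among $n-1,n-3,\dots$, together with $1/\sqrt n$ if $n$ is odd. It has full spark because a nonzero form of degree $n-1$ in $(\cos\theta,\sin\theta)$ has at most $n-1$ zeros modulo $\pi$.

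For $g\in SL_n(\R)$ put $d_i=gx_i/\norm{gx_i}$ and $h(g)=\sum_id_id_i^\top$. For a nonzero symmetric matrix $S$ of trace zero,
\[
\frac d{dt}\Big|_{t=0}\tr\bigl(S\,h(e^{tS}g)\bigr)=2\sum_i\bigl(\norm{Sd_i}^2-(d_i^\top Sd_i)^2\bigr)>0,
\]
because only scalar matrices have $n+1$ eigenvectors in general position. Hence $h$ is a submersion into the affine space of symmetric matrices of trace $K$.

Let $\mathcal M$ be the convex open subset of this space on which $M\succ I_n$. We claim that $h$ is proper over $\mathcal M$. If $\norm{g_k}\to\infty$, then along a subsequence $g_k/\norm{g_k}$ tends to a matrix $g$ whose kernel has dimension $c$, with $1\le c\le n-1$. At most $c$ of the $x_i$ lie in that kernel, and the other vectors $d_i$ converge to points of $\image(g)$. If $\Pi$ is the orthogonal projection onto $\image(g)^\perp$, then $\limsup_k\tr(\Pi h(g_k))\le c=\rank\Pi$ along the subsequence. So the $h(g_k)$ cannot stay in a compact subset of $\mathcal M$, which proves the claim.

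The image of $h^{-1}(\mathcal M)$ is thus open and closed in $\mathcal M$, and it contains $h(I_n)$. By Ehresmann's theorem, a proper surjective submersion is a smooth fibre bundle. Since $\mathcal M$ is convex, this bundle has a smooth section. Evaluating the section at $KA(\Sigma)$ gives the required dictionary.

Conversely, suppose that an open invariant set admits a continuous optimal choice and is not contained in $\mathcal U$. By a small perturbation, it contains a matrix $\Sigma$ with simple eigenvalues such that the least eigenvalue of $KA(\Sigma)$ is strictly below $1$. The orbit of $\Sigma$ is the manifold of complete flags in $\R^n$. Let $\pi$ map the orbit to $\R P^{n-1}$ by taking the eigenline of the least eigenvalue, and let $L$ be the tautological line bundle. Then $\pi$ is the flag bundle of $L^\perp$, so $\pi^*$ is injective in mod $2$ cohomology by the splitting principle. The top Stiefel--Whitney class of $L^\perp$ is nonzero \cite[\S4]{MS74}. Hence every section of $\pi^*L^\perp$ has a zero.

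Apply this to the component of $d_1$ orthogonal to the eigenline. At some point of the orbit, $d_1$ lies on that line. The least eigenvalue of $KA=DD^\top$ is then $d_1^\top DD^\top d_1\ge1$, a contradiction.
\end{proof}

\section{Conclusion and future directions}\label{s:end}

The optimum of \cite{SC16} can be reached with $n$ continuous branches and no fewer. For every smaller number of branches, formula \eqref{e:rho} gives the exact loss.

Our upper bound is obtained by compactness. It does not show whether the infimum in \eqref{e:problem} is attained in general, and it gives no modulus of continuity. It would be useful to know the best factor under a prescribed Lipschitz constant. The same question can also be asked for the dictionaries with unequal lengths studied in \cite{SC17}.

\end{document}
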